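\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Aop}{\mathcal{A}}
\newcommand{\Rop}{\mathcal{R}}
\newcommand{\Top}{\mathcal{T}}
\newcommand{\Nint}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{\bfseries Exhausting a Support:\\ The Value of $N$ Round Trips under Skew Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

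\begin{abstract}
A share follows a geometric Brownian motion with drift below the discount
rate, perturbed by local-time pushes given by a finite, compactly supported
skew measure. We ask how much of the profit from unlimited trading can be
collected in $N$ round trips. Whenever that profit is positive, a packing
functional of the drift determines the number of trips needed for a given
accuracy, up to constant factors in both. With finitely many skew levels the
shortfall is asymptotic to $f(x)/N$, where $f$ comes from a finite quadratic
system. When the supports form a Minkowski measurable set of dimension $d<1$,
we prove under separation, thickness and regularity conditions that the
shortfall is asymptotic to $f(x)N^{-(1-d)/(1+d)}$, where $f$ solves a
sublinear integral equation.
\end{abstract}

\section{Introduction}

Maeda~\cite{MaedaEntry} values one purchase followed by one sale when the
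price $S$ is a geometric multi-skew Brownian motion. The purchase takes place
at a support, that is, a level at which local time pushes the price up. Let
$g(x)=x$ and $\Rop w(x):=\sup_\tau\E_x[e^{-r\tau}w(S_\tau)]$, with zero reward
on $\{\tau=\infty\}$. The exit and entry values of \cite{MaedaEntry} are the
terms $v_1$ and $u_1$ of the recursion
\begin{equation}
u_0=0,\qquad v_N=\Rop(g+u_{N-1}),\qquad u_N=\Rop(v_N-g),
\label{eq:rec}
\end{equation}
which defines the value $u_N$ of at most $N$ round trips in one share.

The same model contains an arbitrage. An investor who holds the share only at
the instants when the price is at a support collects every upward push and
bears no risk. This has a finite value $u_\infty$, but it takes infinitely many
trades. \emph{How many round trips does it take to collect nearly all of
$u_\infty$?} We answer by estimating the shortfall
\[
D_N:=u_\infty-u_N .
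\]
The answer depends on the geometry of the set of supports. To bring this out
we replace the finite list of skew coefficients by a finite signed measure
$\beta$ with compact support. Throughout, $r>0$, the drift satisfies $\mu<r$,
and $u_\infty$, defined in general by \eqref{eq:uinf}, is not zero.

\paragraph{Results.}
\begin{enumerate}
\item \emph{Any skew measure} (Theorem~\ref{thm:general}). The number of round
  trips needed to collect the fraction $1-\delta$ of $u_\infty$ is
  $\int_\delta^\infty ds/\Theta^{-1}(s)$ for small $\delta$, up to constant
  factors in $\delta$ and in the integral. Here $\Theta$ is the packing
  functional \eqref{eq:Theta}.
\item \emph{Rates} (Corollary~\ref{cor:rates}). A smooth excess drift with
  simple zeros gives $D_N\asymp N^{-2}$. Among singular skew measures with
  supports separated from resistances, $D_N=O(1/N)$ holds if and only if there
  are finitely many supports. For a Bernoulli measure the exponent is given by
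  a Chernoff information.
\item \emph{Sharp asymptotics} (Theorem~\ref{thm:sharp}). For a set of supports
  of Minkowski dimension $d<1$ satisfying Hypothesis~\ref{hyp},
  $N^{(1-d)/(1+d)}D_N$ converges to the unique positive solution of a sublinear
  equation driven by the Minkowski content of that set.
\item \emph{Finitely many levels} (Corollary~\ref{cor:finite}). In the model of
  \cite{MaedaEntry}, $ND_N$ converges. For large $N$ the investor buys at every
  support $z$ and sells at a distance asymptotic to $\zeta_z/N$ from it, where
  the $\zeta_z$ solve a quadratic system.
\end{enumerate}

\paragraph{Related literature.}
The closest work is \cite{MaedaEntry} and its companion \cite{MaedaExit}. They
treat $N=1$ with finitely many levels, and \cite{MaedaEntry} lists repeated
round trips as an open direction. Arbitrage in skew models was shown by
Rossello~\cite{Rossello}. Anagnostakis, Criens and Urusov~\cite{ACU} describe
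all increasing profits in a general diffusion market. Our results quantify the
passage from a single trade to this arbitrage.

Unlimited trading at a fixed cost is solved for It\^o diffusions by Zervos,
Johnson and Alazemi~\cite{ZJA}. Approximation by finitely many switches is a
standard tool in optimal switching \cite{BE,DHP}, and \eqref{eq:rec} is
Bismut's iteration for Dynkin games \cite{Bismut} with coinciding obstacles.
Djehiche, Hamad\`ene and Popier~\cite{DHP} remark that a rate of convergence
seems hard to obtain, and point to the $1/N$ bound of Hamad\`ene and
Jeanblanc~\cite{HJ} for two modes with constant switching costs. Here switching
is free, and the rate can be slower than $1/N$. We know of no earlier two-sided
estimate or limit theorem for this problem.

Several ingredients are classical: the link between switching and double
obstacle problems \cite{HJ}, the Lewy--Stampacchia inequality \cite{LS}, and
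the cube-root scaling of small fixed costs \cite{Dixit}, which lies behind the
rate $N^{-2}$. Minkowski content and partition functionals play analogous roles
in the spectral asymptotics of fractal strings \cite{LP} and of Kre\u\i n--Feller
operators \cite{KN}.

\paragraph{Outline.}
Section~\ref{sec:setting} introduces the model. Section~\ref{sec:fee} compares
a budget of trades with a fee per trade. Section~\ref{sec:general} derives the
general estimate, Section~\ref{sec:sharp} the sharp asymptotics, and
Section~\ref{sec:finite} the trading rule for finitely many levels.
Section~\ref{sec:conc} concludes.

\section{Setting}
\label{sec:setting}

\subsection{The process}

Let $\sigma>0$, $r>0$ and $\mu<r$. Let $\beta$ be a finite signed measure with
compact support in $(0,\infty)$, whose atoms $\beta_z:=\beta(\{z\})$ lie in
$(-1,1)$. The price solves
\[
dS_t=\mu S_t\,dt+\sigma S_t\,dB_t+\int\beta(dz)\,d\ell^z_t ,
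\]
where $\ell^z$ is the symmetric local time of $S$ at $z$. Equivalently
\cite{LeGall}, $S$ is the regular diffusion on $(0,\infty)$ with scale density
$1/\omega$ and speed measure $2\omega(x)\,dx/(\sigma^2x^2)$, where
\[
\omega(x):=x^{2\mu/\sigma^2}\exp\bigl(2\beta^{\mathrm{cont}}((0,x])\bigr)
\prod_{z\le x}\frac{1+\beta_z}{1-\beta_z}
\]
and $\beta^{\mathrm{cont}}$ is the non-atomic part of $\beta$. Both boundaries
are natural. Finitely supported $\beta$ gives the model of \cite{MaedaEntry}.

A bar denotes the mean of the left and right limits. If $w$ is locally a
difference of convex functions, define the measure
\[
\Aop w:=\tfrac12w''(dx)+\overline{w'}(x)\,\beta(dx)
+\frac{\mu xw'-rw}{\sigma^2x^2}\,dx .
\]
By the It\^o--Tanaka formula, the drift of $e^{-rt}w(S_t)$ is
$e^{-rt}\int\Aop w(dz)\,d\ell^z_t$. At a point,
\begin{equation}
\Aop w(\{z\})=\tfrac12\bigl[(1+\beta_z)w'(z^+)-(1-\beta_z)w'(z^-)\bigr].
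\label{eq:atom}
\end{equation}
The \emph{excess drift} of the share is
\[
m:=\Aop g=\beta-k(x)\,dx,\qquad k(x):=\frac{r-\mu}{\sigma^2x},
\]
with Jordan decomposition $m=m^+-m^-$. We assume $m^+\neq0$; otherwise every
$u_N$ vanishes. Put $K:=\supp m^+$, and call the components of
$(0,\infty)\setminus K$ \emph{gaps}. If $\beta$ is singular with respect to
Lebesgue measure, then $m^+=\beta^+$ and $m^-=\beta^-+k\,dx$, and $K$ is the set
of supports.

Fix a compact interval $J\subset(0,\infty)$ containing $\supp\beta$ in its
interior. The constants in $\lesssim$ and $\asymp$ may depend on the model, on
$J$ and on the function $f$ fixed in Section~\ref{sec:fee}. We write
$\|\cdot\|$ for total variation.

\subsection{The concave coordinate}

Let $\psi$ and $\varphi$ be the increasing and decreasing positive solutions of
$\Aop w=0$, normalised by $\omega(\psi'\varphi-\varphi'\psi)=1$. Then
$F:=\psi/\varphi$ is an increasing bijection of $(0,\infty)$. Since
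$F'=1/(\omega\varphi^2)$, it is bi-Lipschitz on $J$. Put
$\hat w:=(w/\varphi)\circ F^{-1}$, so that
$\hat w'\circ F=\omega(w'\varphi-w\varphi')$. We have
$d\omega=2\bar\omega\,\bigl(\beta(dx)+\mu\,dx/(\sigma^2x)\bigr)$, so the product
rule for functions of bounded variation gives
\begin{equation}
\hat w''=F_*\bigl(2\bar\omega\varphi\,\Aop w\bigr),
\label{eq:hat}
\end{equation}
where $F_*$ denotes the image measure. The weight $2\bar\omega\varphi$ lies
between positive constants on $J$.

We use the following standard facts \cite{DK,Dayanik}. A finite function $w$ is
$r$-excessive if and only if $\hat w$ is non-negative and concave. If $w\ge0$ is
continuous and has a finite excessive majorant, then $\widehat{\Rop w}$ is the
least concave majorant of $\hat w$. This majorant is affine on every interval
on which it exceeds $\hat w$.

We also use a \emph{touching principle}: a continuous function on an open
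interval is convex if, near each point, it has a convex minorant that agrees
with it at that point. If it were not convex, we could subtract a chord that it
exceeds and take the leftmost maximum point. The minorant there, minus the
chord, would have a local maximum and so be locally constant. The point would
then not be leftmost.

\subsection{Potentials and the round-trip operator}

The Green kernel is
\[
G(x,z):=\E_x\!\int_0^\infty e^{-rt}\,d\ell^z_t
=2\bar\omega(z)\,\psi(x\wedge z)\,\varphi(x\vee z).
\]
For a finite positive measure $\gamma$ on $J$, the potential
$G\gamma:=\int G(\cdot,z)\,\gamma(dz)$ satisfies
\begin{equation}
\widehat{G\gamma}(y)=\int\bigl(y\wedge F(z)\bigr)\,
2\bar\omega(z)\varphi(z)\,\gamma(dz),\qquad \Aop G\gamma=-\gamma .
\label{eq:pot}
\end{equation}
Thus $\widehat{G\gamma}$ is concave and Lipschitz. It is linear to the left of
$F(\supp\gamma)$ and constant to its right. Define
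\begin{equation}
u_\infty:=Gm^+ .
\label{eq:uinf}
\end{equation}
This is the expected discounted gain from collecting the positive part of the
excess drift and none of the negative part. By \eqref{eq:pot},
\begin{equation}
G\gamma\asymp\|\gamma\|\,u_\infty\quad\text{uniformly on $(0,\infty)$ and in $\gamma$.}
\label{eq:harnack}
\end{equation}

Put $\Top w:=\Rop(\Rop(g+w)-g)$ for continuous $w$ with
$0\le w\le u_\infty$, so that $u_N=\Top u_{N-1}$. If $e$ is excessive, then
$\Rop(w+e)\le\Rop w+e$. Applying this twice gives
\begin{equation}
w_1\le w_2+e\quad\Longrightarrow\quad\Top w_1\le\Top w_2+e .
\label{eq:comp}
\end{equation}
Both $u_\infty$ and $g+u_\infty$ are excessive, so $\Top u_\infty=u_\infty$.
Hence $D_N$ is non-negative and non-increasing in $N$.

\subsection{The packing functional}

For $c>0$ let
\begin{equation}
\Theta(c):=\sup\sum_i\min\Bigl\{m^+(I_i),\ m^-(I_i),\ \frac{c}{|I_i|}\Bigr\},
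\label{eq:Theta}
\end{equation}
where the supremum is over finite families of disjoint open intervals
$I_i\subset J$. The three terms correspond to three ways of losing money while
the price is in $I_i$: staying out, staying in, and trading at a fee $c$.

The function $\Theta$ is positive, bounded and non-decreasing, and
$\Theta(c)/c$ is non-increasing. In particular $\Theta$ is continuous. Moreover
$\Theta(0^+)=0$. To see this, choose disjoint compact sets $E_\pm\subset J$ with
$m^\pm(J\setminus E_\pm)<\delta$. Intervals missing one of them contribute at
most $2\delta$ in total. The others have length at least $\dist(E_+,E_-)$ and
contribute $O(c)$.

\section{Budgets and fees}
\label{sec:fee}

Fix $f=G\gamma$, where $\gamma\ne0$ is a finite positive measure on $K$. We
compare \eqref{eq:rec} with the obstacle problem faced by an investor who may
trade without limit but pays $cf(x)$ for each purchase at $x$. Only the
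analytic properties proved below are needed. Throughout, $c>0$ is small.

\begin{lemma}[the obstacle problem]
\label{lem:obst}
There is a continuous function $h_c$, supported in the interior of $J$, with
$0\le h_c\le cf$, such that $\Aop h_c$ is a finite measure whose Jordan
decomposition $\eta_c-\rho_c$ satisfies
\[
\rho_c\le m^+,\quad \eta_c\le m^-,\qquad
\rho_c=m^+\text{ on }\{h_c<cf\},\qquad \eta_c=m^-\text{ on }\{h_c>0\}.
\]
\end{lemma}

\begin{proof}
Let $\xi$ be the restriction of $F_*(2\bar\omega\varphi\,m)$ to $F(J)$. The
continuous, convex and coercive functional
$\frac12\int(U')^2dy-\int U\,d\xi$ has a minimiser $U$ on
$\{U\in H^1_0(F(J)):0\le U\le c\hat f\}$. One-sided variations give, in the
interior of $F(J)$,
\begin{equation}
U''\ge-\xi\ \text{ on }\{U>0\},\qquad U''\le-\xi\ \text{ on }\{U<c\hat f\}.
\label{eq:vi}
\end{equation}
Take convex $P_\pm$ with $P_\pm''=\xi^\pm$. The function $U+P_+$ is locally
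convex on $\{U>0\}$, and $P_+$ touches it from below at every other point. So it
is convex. Similarly $U-P_-$ is locally concave on $\{U<c\hat f\}$, and
elsewhere the concave function $c\hat f-P_-$ touches it from above. So it is
concave. Therefore $-\xi^+\le U''\le\xi^-$. Since $\xi^+\perp\xi^-$,
\eqref{eq:vi} now gives $(U'')^+=\xi^-$ on $\{U>0\}$ and $(U'')^-=\xi^+$ on
$\{U<c\hat f\}$.

On each of the two end pieces of $F(J)$ beyond $F(\supp\beta)$, $U$ is convex
and vanishes at the outer end. So it is positive at most on an interval
adjoining the inner end. On that interval $U''\gtrsim dy$ and
$0\le U\lesssim c$, so its length is $O(\sqrt c)$. For small $c$, $U$ therefore
vanishes near the ends of $F(J)$. Extend it by zero, define $h_c$ by
$\hat h_c=U$, and apply \eqref{eq:hat}.
\end{proof}

Put
\begin{equation}
\Phi_c:=G\rho_c=G\eta_c+h_c .
\label{eq:Phi}
\end{equation}
The second equality holds because the transform of the difference is affine,
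bounded and zero at the origin. To estimate $\Phi_c$ we use a covering argument
with a critical radius, a device familiar from the theory of Schr\"odinger
operators.

\begin{lemma}[covering]
\label{lem:cover}
Let $U:\mathbb R\to[0,c]$ be continuous with compact support, and let $U''$ be
a finite signed measure. There are finitely many disjoint open intervals $I_j$
with
\[
(U'')^\pm(I_j)\ge\frac{c}{|I_j|},\qquad\|U''\|\le512\sum_j\frac c{|I_j|}.
\]
\end{lemma}

\begin{proof}
We may assume $\nu:=|U''|\ne0$. For $y\in\mathbb R$ let $\varrho(y)$ be the
unique solution of
\[
\int\bigl(\varrho(y)-|y-y'|\bigr)^+\,\nu(dy')=4c,
\]
and put $I(y):=(y-\varrho(y),y+\varrho(y))$. Comparing the tent functions at two
centres shows that $\varrho$ is $1$-Lipschitz. Also
$\varrho\ge4c/\|\nu\|$, and $\varrho(y)\to\infty$ as $|y|\to\infty$. The integral
of the same tent against $U''$ is $U(y+\varrho)+U(y-\varrho)-2U(y)\in[-2c,2c]$.
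So its integral against each of $(U'')^\pm$ is at least $c$, and
$(U'')^\pm(I(y))\ge c/\varrho(y)$.

Choose $y_1,y_2,\dots$ successively, with $y_j$ minimising $\varrho$ over the
closed set of those $y$ for which $I(y)$ misses $I(y_1),\dots,I(y_{j-1})$. Write
$I_j:=I(y_j)$ and $\varrho_j:=\varrho(y_j)$. The process stops, because the $I_j$
are disjoint, meet $\supp\nu$ and have lengths bounded below. Given $y$, let $j$
be the first index for which $I(y)$ meets $I_j$. Then $\varrho_j\le\varrho(y)$
and $|y-y_j|\le2\varrho(y)$. Hence
\[
\int\frac{dy}{\varrho(y)^2}\le
\sum_j\int\frac{dy}{\max\{\varrho_j,|y-y_j|/2\}^2}=\sum_j\frac8{\varrho_j}.
\]
If $|y-y'|\le\varrho(y')/3$, then
$\frac23\varrho(y')\le\varrho(y)\le\frac43\varrho(y')$. So Fubini's theorem gives
\[
4c\int\frac{dy}{\varrho(y)^2}
=\int\nu(dy')\int\frac{(\varrho(y)-|y-y'|)^+}{\varrho(y)^2}\,dy
\ge\frac{\|\nu\|}8 .
\]
The two displays prove the claim.
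\end{proof}

\begin{lemma}[the loss caused by a fee]
\label{lem:size}
For small $c$, $\|\rho_c\|\asymp\Theta(c)$ and $\Phi_c\asymp\Theta(c)f$.
\end{lemma}

\begin{proof}
Let $U=\hat h_c$. As $U$ has compact support, $(U'')^+$ and $(U'')^-$ have equal
mass, so $\|\rho_c\|\asymp\|\eta_c\|\asymp\|U''\|$.

Let $I\subset J$ be an open interval. If $h_c<cf$ on $I$, then
$m^+(I)=\rho_c(I)$. If $h_c>0$ on $I$, then $m^-(I)=\eta_c(I)$. Otherwise $F(I)$
contains a zero $y_0$ of $U$ and a point where $U=c\hat f$. Since
$U'(y_0^-)\le0\le U'(y_0^+)$, we have $|U'|\le|U''|(F(I))$ on $F(I)$, and so
$c/|I|\lesssim|U''|(F(I))$. In all three cases the minimum in \eqref{eq:Theta}
is $\lesssim|U''|(F(I))$. Summing gives $\Theta(c)\lesssim\|U''\|$.

Conversely, apply Lemma~\ref{lem:cover} with $c\max\hat f$ in place of $c$, and
let $I_j'$ be the part of $F^{-1}(I_j)$ in the interior of $J$. Each of
$m^+(I_j')$, $m^-(I_j')$ and $c/|I_j'|$ is $\gtrsim c/|I_j|$. Hence
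$\Theta(c)\gtrsim\|U''\|$. The claim about $\Phi_c$ follows from
\eqref{eq:harnack}.
\end{proof}

The next lemma links the two problems. Starting from $u_\infty-\Phi_c$, one
more round trip is worth almost exactly the fee.

\begin{lemma}[one more round trip]
\label{lem:step}
Let $w_c:=u_\infty-\Phi_c$. There are numbers $\kappa_c$, tending to $1$ as
$c\downarrow0$, such that
\[
w_c+\kappa_c\,cf\le\Top w_c\le w_c+cf .
\]
\end{lemma}

\begin{proof}
The function $w_c=G(m^+-\rho_c)$ is excessive. The measure
$\Aop(g+w_c+h_c)=\eta_c-m^-$ is non-positive and vanishes on $\{h_c>0\}$. So the
transform of $g+w_c+h_c$ is concave, and it is obtained from that of $g+w_c$ by
inserting chords over bounded intervals. It is therefore the least concave
majorant. Thus $\Top w_c=\Rop(w_c+h_c)\le w_c+cf$.

Let $\Gamma:=\supp(m^+-\rho_c)\subset K\cap\{h_c=cf\}$. For each $\delta>0$,
compactness gives $\inf_{z\in K}m^+((z-\delta,z+\delta))>0$. Since
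$\|\rho_c\|\to0$, the set $\Gamma$ is non-empty for small $c$, and
$\sup_{z\in K}\dist(z,\Gamma)\to0$.

The function $e:=\Top w_c-w_c$ satisfies $e\ge h_c\ge0$, so $e\ge cf$ on
$\Gamma$. On each component of the complement of $F(\Gamma)$, $\hat w_c$ is
affine and hence $\hat e$ is concave. It follows that $\hat e\ge cP$, where $P$
interpolates $\hat f$ linearly between the points of $\{0\}\cup F(\Gamma)$ and
is constant after the last one. The Lipschitz constant of $P$ is at most that
of $\hat f$. So $P\ge\kappa_c\hat f$ on $F(K)$, with $\kappa_c\to1$. Both
functions are affine on the image of every gap, linear on the first and
constant on the last. The inequality therefore holds everywhere.
\end{proof}

Put
\[
A_n:=\sup\frac{D_n}f,\quad a_n:=\inf\frac{D_n}f,\qquad
\Lambda_c:=\sup\frac{\Phi_c}f,\quad\lambda_c:=\inf\frac{\Phi_c}f,\quad
Q_c:=\frac{\Lambda_c}{\lambda_c}.
\]

\begin{lemma}[many round trips]
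\label{lem:block}
For small $c$ and all integers $n,j\ge0$,
\begin{align}
A_{n+j}&\le\max\{\Lambda_c,\ Q_cA_n-j\kappa_cc\},\label{eq:up}\\
a_{n+j}&\ge\min\{\lambda_c,\ a_n/Q_c\}-jc.\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}
Suppose $D_n\le s\Phi_c$ with $s\ge1$. Then $w_c\le u_n+(s-1)\Phi_c$, and
$(s-1)\Phi_c$ is excessive. By \eqref{eq:comp} and Lemma~\ref{lem:step},
\[
D_{n+1}\le s\Phi_c-\kappa_ccf\le(s-\kappa_cc/\Lambda_c)\,\Phi_c .
\]
Start from $s=A_n/\lambda_c$ and iterate while the coefficient is at least $1$.
As $D_n$ is non-increasing,
$D_{n+j}\le\max\{1,A_n/\lambda_c-j\kappa_cc/\Lambda_c\}\Phi_c$. This gives
\eqref{eq:up}.

Suppose $D_n\ge s\Phi_c$ with $s\le1$. Then $u_n\le w_c+(1-s)\Phi_c$, and in the
same way
\[
D_{n+1}\ge s\Phi_c-cf\ge(s-c/\lambda_c)\,\Phi_c .
\]
Iterating from $s=\min\{1,a_n/\Lambda_c\}$ gives \eqref{eq:low} when its right
side is positive. Otherwise \eqref{eq:low} is trivial.
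\end{proof}

\section{How many round trips are needed}
\label{sec:general}

Let $\Theta^{-1}(s):=\inf\{c:\Theta(c)\ge s\}$, with $\inf\emptyset=\infty$, and
put
\[
\Nint(\delta):=\int_\delta^\infty\frac{ds}{\Theta^{-1}(s)},\qquad
N_x(\delta):=\min\{N:\ u_N(x)\ge(1-\delta)u_\infty(x)\}.
\]
The integral is finite because $\Theta$ is bounded and $\Theta(0^+)=0$. It tends
to infinity as $\delta\downarrow0$ because $\Theta^{-1}(s)=O(s)$.

\begin{theorem}[the number of round trips]
\label{thm:general}
In the setting of Section~\ref{sec:setting} there are $C,\delta_0>0$ such that,
for all $x>0$ and $0<\delta<\delta_0$,
\[
C^{-1}\Nint(C\delta)\le N_x(\delta)\le C\,\Nint(\delta/C).
\]
In particular $u_N/u_\infty\to1$ uniformly. Moreover $D_N>0$ for every $N$.
\end{theorem}

\begin{proof}
Take $f=u_\infty$, so that $a_0=1$. By Lemmas~\ref{lem:size} and~\ref{lem:step}
there are $C_0\ge1$ and $c_*>0$ such that, for $c\le c_*$,
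Lemma~\ref{lem:block} applies and
\[
\Theta(c)/C_0\le\lambda_c\le\Lambda_c\le C_0\Theta(c),\qquad\kappa_c\ge\tfrac12 .
\]
Let $s_0:=\min\{1,\Theta(c_*)\}$.

\emph{Step 1: the upper bound.} Put $s_i:=2^{-i}s_0$ and
$c_i:=\Theta^{-1}(s_i)$. By \eqref{eq:up} with $j$ large,
$A_{n_0}\le C_0s_0$ for some $n_0$. If $A_n\le C_0s_{i-1}$, then \eqref{eq:up}
with $c=c_i$ and $j_i:=\lceil4C_0^3s_i/c_i\rceil$ gives $A_{n+j_i}\le C_0s_i$.
The ratios $s_i/c_i$ are bounded below, so
\[
j_i\lesssim\frac{s_i}{c_i}\le2\int_{s_{i+1}}^{s_i}\frac{ds}{\Theta^{-1}(s)} .
\]
Hence $A_n\le C_0s_i$ for some $n\lesssim1+\Nint(s_{i+1})$. Take the least $i$
with $C_0s_i\le\delta$.

\emph{Step 2: one trip leaves a fixed fraction of the shortfall.} Let
$e:=G(m^-|_J)$. By \eqref{eq:harnack} there is $b\in(0,1]$ with $be\le u_\infty$
and $bu_\infty\le e$. The function $g+u_\infty-a_nbe$ majorises $g+u_n$. It is
excessive, because its image under $\Aop$ is $-m^-+a_nb\,m^-|_J\le0$. Therefore
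\[
v_{n+1}-g\le u_\infty-a_nbe\le(1-a_nb^2)u_\infty .
\]
The right side is excessive, so $a_{n+1}\ge b^2a_n$. In particular $D_N>0$.

\emph{Step 3: the lower bound.} Now put $s_i:=(b^2/2C_0^2)^is_0$ and
$c_i:=\Theta^{-1}(s_i)$. Suppose $a_n\ge s_i$, and let
$j_i:=\lfloor s_i/(2C_0^2c_i)\rfloor$. Then \eqref{eq:low} gives
$a_{n+j_i}\ge s_i/(2C_0^2)$, and Step~2 gives $a_{n+j_i+1}\ge s_{i+1}$. For
$i\ge1$,
\[
j_i+1\gtrsim\frac{s_i}{c_i}\gtrsim\int_{s_i}^{s_{i-1}}\frac{ds}{\Theta^{-1}(s)} .
\]
Hence $a_n\ge s_{i+1}$ for some $n\gtrsim\Nint(s_i)-\Nint(s_0)$. Take the largest
$i$ with $s_{i+1}>\delta$; then $s_i\lesssim\delta$ and $N_x(\delta)>n$. In both
bounds the additive constants are absorbed because $\Nint(0^+)=\infty$.
\end{proof}

Call $\beta$ \emph{separated} if it is singular with respect to Lebesgue measure
and $\supp\beta^+\cap\supp\beta^-=\emptyset$. For such measures a single scale
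suffices in \eqref{eq:Theta}.

\begin{lemma}[one scale]
\label{lem:overlap}
If $\beta$ is separated then, as $\eps\downarrow0$,
\[
\Theta(\eps^2)\asymp\Omega(\eps):=\sum_{j\ge0}
\min\bigl\{\beta^+\bigl([j\eps,(j+1)\eps)\bigr),\ \eps\bigr\}.
\]
\end{lemma}

\begin{proof}
For the lower bound use the intervals $((j-1)\eps,(j+1)\eps)$ that meet $K$,
first with $j$ even and then with $j$ odd, and recall that $m^-\ge k\,dx$.

For the upper bound take a disjoint family, and discard the intervals that miss
$K$. Call the sets $[j\eps,(j+1)\eps)$ cells. An interval $I$ with $|I|>\eps$
contributes at most $\min\{\beta^+(I),\eps\}$. Each cell meets at most two such
intervals, so together they contribute at most $2\Omega(\eps)$. An interval with
$|I|\le\eps$ misses $\supp\beta^-$, so $m^-(I)\lesssim|I|$. Those that start in
the $j$th cell together contribute
$\lesssim\min\{\beta^+([j\eps,(j+2)\eps)),\eps\}$. Now sum over $j$.
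\end{proof}

\begin{corollary}[rates]
\label{cor:rates}
Fix $x>0$.
\begin{enumerate}
\item[(a)] If $m$ has a $C^1$ density whose zeros are all simple, then
  $D_N(x)\asymp N^{-2}$.
\item[(b)] Let $\beta$ be separated. If $K$ is finite then $D_N(x)\asymp1/N$. If
  $K$ is infinite then $ND_N(x)\to\infty$.
\item[(c)] Let $\beta$ be separated, with $\beta^+((z-\eps,z+\eps))\asymp\eps^d$
  uniformly in $z\in K$ and small $\eps$, where $0<d<1$. Then
  $D_N(x)\asymp N^{-(1-d)/(1+d)}$.
\item[(d)] Let $\beta$ be the law of $1+\sum_{i\ge1}2^{-i}X_i$, where the $X_i$
  are independent Bernoulli variables with mean $q\in(0,1)\setminus\{\frac12\}$.
  Then
  \[
  D_N(x)=N^{-\chi/(2-\chi)+o(1)},\qquad
  \chi:=-\min_{0\le s\le1}\log_2\bigl[2^{s-1}\bigl(q^s+(1-q)^s\bigr)\bigr].
  \]
\end{enumerate}
\end{corollary}

\begin{proof}
If $\Theta(c)\asymp c^\theta$ with $0<\theta<1$, then
$\Nint(\delta)\asymp\delta^{-(1-\theta)/\theta}$, and Theorem~\ref{thm:general}
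gives $D_N(x)\asymp N^{-\theta/(1-\theta)}$. The same holds with $o(1)$ added to
the exponents.

(a) The zeros are finite in number. An interval that contributes to
\eqref{eq:Theta} contains one, so it contributes
$\lesssim\min\{|I|^2,c/|I|\}\le c^{2/3}$. An interval of radius $c^{1/3}$ centred
at a zero attains this order.

(b) If $K$ is finite then $\Omega(\eps)\asymp\eps$, so $\theta=\frac12$. Suppose
$K$ is infinite. By singularity, $\beta^+((z-\eps,z+\eps))/\eps\to\infty$ for
$\beta^+$-almost every $z$, and hence for infinitely many $z$. So
$\Omega(\eps)/\eps\to\infty$, $\Theta^{-1}(s)=o(s^2)$ and
$\delta N_x(\delta)\to\infty$. Take $\delta=D_N(x)/u_\infty(x)$, for which
$N_x(\delta)\le N$.

(c) The number of cells meeting $K$ is $\asymp\eps^{-d}$. Each of them, or a
neighbour, has mass $\gtrsim\eps^d$. So $\Omega(\eps)\asymp\eps^{1-d}$.

(d) The number $\Omega(2^{-n})$ is the least sum of the two error probabilities
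in testing a $q$-coin against a fair coin with $n$ tosses. By Chernoff's theorem
\cite{Chernoff} it equals $2^{-n(\chi+o(1))}$. As $\Theta$ is monotone,
$\Theta(c)=c^{\chi/2+o(1)}$.
\end{proof}

For a translate of the middle-thirds Cantor measure, the exponent in (c) is
$\log(3/2)/\log6\approx0.226$.

\section{Minkowski content and the sharp constant}
\label{sec:sharp}

\begin{hypothesis}
\label{hyp}
The measure $\beta$ is separated, and the following hold.
\begin{enumerate}
\item[(i)] For some $d\in[0,1)$, the measures
  $\eps^{d-1}\mathbf 1_{\{\dist(x,K)\le\eps\}}\,dx$ converge weakly as
  $\eps\downarrow0$ to a finite measure $M\ne0$, the Minkowski content of $K$.
\item[(ii)] The skew is thick: $\inf_{z\in K}\beta^+((z-\eps,z+\eps))/\eps\to\infty$
  as $\eps\downarrow0$.
\item[(iii)] Either $K$ is finite, or $M$ and $\beta$ have no common atom.
\end{enumerate}
\end{hypothesis}

This holds for finitely many skew levels, with $d=0$ and
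$M=2\sum_{z\in K}\delta_z$. It also holds when $\beta$ is a self-similar measure
whose similarities have disjoint image intervals, whose weights exceed the
corresponding ratios, and whose logarithmic ratios generate a dense subgroup of
$\mathbb R$. Indeed, in that case $\eps^{d-1}|\{\dist(\cdot,K)\le\eps\}|$ has a
finite positive limit \cite{Falconer}. Applying this to each cylinder gives
(i), the condition on the weights gives (ii), and $\beta$ has no atoms.

\begin{theorem}[sharp asymptotics]
\label{thm:sharp}
Assume Hypothesis~\ref{hyp}, and put $\theta:=(1-d)/2$ and
$p:=\theta/(1-\theta)=(1-d)/(1+d)$. The equation
\begin{equation}
f(x)=p^\theta\int_KG(x,z)\,k(z)^{1-\theta}f(z)^\theta\,M(dz)
\label{eq:LE}
\end{equation}
has exactly one positive continuous solution, and
\[
\frac{N^p\bigl(u_\infty(x)-u_N(x)\bigr)}{f(x)}\longrightarrow1
\qquad\text{uniformly in }x>0 .
\]
\end{theorem}

\begin{proof}
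The right side of \eqref{eq:LE} is monotone and homogeneous of degree $\theta$
in $f$. As a map of $\log f\in C(K)$ it is therefore a contraction with constant
$\theta$; this is Thompson's argument \cite{Thompson}. The fixed point determines
$f$ on $(0,\infty)$, and $f$ is the potential of a measure on $K$. We use this
$f$ in Section~\ref{sec:fee}, and write
\[
\eps:=\sqrt c,\qquad h:=h_c,\qquad U:=\hat h,\qquad\zeta:=\sqrt{f/k}.
\]
Error terms below are uniform in the space variable.

\emph{Step 1: first bounds.} Let $h(x)>0$ with $x$ in a gap. On the image of the
gap $U$ is convex, so there is a direction in which it does not decrease from
$F(x)$. Moving that way, $h$ stays positive. Since it has compact support, we
reach a point $z\in K$. Along the way $U''\gtrsim dy$, while $U\lesssim\eps^2$. So
$|z-x|\lesssim\eps$.

For small $c$, $\supp h$ therefore misses $\supp\beta^-$. Hence
$\eta_c\le k\,dx$, with equality on $\{h>0\}$. In particular $U''\le C\,dy$, so
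wherever $U'(y)$ exists,
\[
0\le U(y\pm\eps)\le U(y)\pm\eps U'(y)+C\eps^2 .
\]
Thus $|U'|\lesssim\eps$ and $|h'|\lesssim\eps$. On the gaps, $h$ is $C^1$ with
Lipschitz derivative, and almost everywhere
\begin{equation}
h''\le2k+O(\eps),\qquad h''=2k+O(\eps)\ \text{ on }\{h>0\}.
\label{eq:hpp}
\end{equation}

\emph{Step 2: $h=(1+o(1))cf$ on $K$.} Let $z\in K$. The bounds
$|U'|\lesssim\eps$ and $(U'')^+\lesssim dy$ give
$\rho_c((z-\eps,z+\eps))\lesssim\eps$. Fix $\delta\in(0,1)$. By (ii), for small
$c$ the $m^+$-mass of $(z-\delta\eps,z+\delta\eps)$ exceeds its $\rho_c$-mass. By
Lemma~\ref{lem:obst} this interval contains a point where $h=cf$. As
$|h'|\lesssim\eps$, we get $h(z)\ge cf(z)-C\delta\eps^2$, with $C$ independent of
$\delta$.

\emph{Step 3: the set $\{h>0\}$.} Take $x$ and $z$ as in Step~1. Since
$h=\varphi\cdot U\circ F$, the derivative of $h$ at $x$ in the direction of $z$ is
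at least $-C\eps^2$. By \eqref{eq:hpp},
\[
cf(z)\ge h(z)\ge k(x)|z-x|^2-O(\eps^3),
\]
so $\dist(x,K)\le(1+o(1))\eps\zeta(x)$.

Conversely, suppose that $h(x)=0$ and $\dist(x,K)\le\eps\zeta(x)$. By Step~2, $x$
lies in a gap, so $h'(x)=0$. If $z\in K$ is nearest to $x$, Step~2 and
\eqref{eq:hpp} give
\[
(1+o(1))cf(z)=h(z)\le k(x)|z-x|^2+O(\eps^3),
\]
so $\dist(x,K)\ge(1-o(1))\eps\zeta(x)$. Thus, for fixed $\delta>0$ and small $c$,
on $J$ we have
\begin{equation}
k\,\mathbf 1_{\{\dist(x,K)\le(1-\delta)\eps\zeta(x)\}}\,dx\ \le\ \eta_c\ \le\
k\,\mathbf 1_{\{\dist(x,K)\le(1+\delta)\eps\zeta(x)\}}\,dx .
\label{eq:sandwich}
\end{equation}

\emph{Step 4: the loss caused by a small fee.} Combine \eqref{eq:sandwich} with
(i), using a partition of unity on whose pieces $\zeta$ is nearly constant. This
gives the weak convergence
\[
c^{-\theta}\eta_c\longrightarrow k\zeta^{1-d}M=k^{1-\theta}f^\theta M .
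\]
The function $G(x,\cdot)$ is bounded on $J$ and continuous except at atoms of
$\beta$. If $M$ charges none of them, \eqref{eq:LE} yields
\begin{equation}
c^{-\theta}G\eta_c(x)\longrightarrow p^{-\theta}f(x).
\label{eq:Geta}
\end{equation}
If $K$ is finite, \eqref{eq:sandwich} shows that half of the limiting mass at
each $z\in K$ comes from each side. As $G(x,z)$ is the mean of its one-sided
limits in $z$, \eqref{eq:Geta} holds in this case too.

The transforms in \eqref{eq:Geta} are concave, so they converge uniformly on
$F(J)$. On each side of $J$ the ratio $G\eta_c/f$ is constant. Finally
$0\le h\le cf$ and $c=o(c^\theta)$. By \eqref{eq:Phi},
\[
\Lambda_c\sim\lambda_c\sim(c/p)^\theta,\qquad Q_c\to1 .
\]

\emph{Step 5: from the fee to the budget.} Fix $q\in(0,1)$ and put
\[
s_i:=q^i,\qquad E(q):=\frac{1-q}{p\,(q^{-1/p}-1)} .
\]
Note that $1/\theta-1=1/p$, and that $E(q)\to1$ as $q\uparrow1$.

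Suppose $A_n\le s_i$ with $i$ large, and take $c=p\,s_{i+2}^{1/\theta}$. Then
$\Lambda_c\le s_{i+1}$, and \eqref{eq:up} gives $A_{n+j}\le s_{i+1}$ for
\[
j=\Bigl\lceil\frac{(Q_c-q)s_i}{\kappa_cc}\Bigr\rceil
\sim\frac{1-q}{p}\,q^{-2/\theta}s_i^{-1/p}.
\]
Since $A_n\to0$, the induction can be started. Summing, we obtain integers
$n_i\sim q^{-2/\theta}E(q)s_i^{-1/p}$ with $A_{n_i}\le s_i$. For
$n_i\le N<n_{i+1}$ we have $N^pA_N\le n_{i+1}^ps_i$. Hence
$\limsup N^pA_N\le q^{-1}(q^{-2/\theta}E(q))^p$.

Next suppose $a_n\ge s_i$ with $i$ large, and take $c=p\,s_i^{1/\theta}$. Then
\eqref{eq:low} gives $a_{n+j}\ge s_{i+1}$ for
\[
j=\Bigl\lfloor\frac{\min\{\lambda_c,s_i/Q_c\}-qs_i}{c}\Bigr\rfloor
\sim\frac{1-q}p\,s_i^{-1/p}.
\]
This induction can be started because $a_0>0$. We obtain
$n_i'\sim E(q)s_i^{-1/p}$ with $a_{n_i'}\ge s_i$, and hence
$\liminf N^pa_N\ge qE(q)^p$. Letting $q\uparrow1$ shows that $N^pA_N$ and
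$N^pa_N$ both tend to $1$.
\end{proof}

\begin{remark}[a porous medium heuristic]
The following suggests \eqref{eq:LE} and is not used in any proof. Regard the
marginal value $-\partial_ND$ of a trip as the fee. Step~4 then suggests
$-\Aop D=k^{1-\theta}YM$ with $Y=(-\partial_ND)^\theta$. Differentiating gives
$k^{1-\theta}M\,\partial_NY=\Aop(Y^{2/(1-d)})$, a porous medium equation in which
the number of trades acts as time. The limit $N^{-p}f$ corresponds to its
separable solution, which governs large times in the classical theory of Aronson
and Peletier~\cite{AP}.
\end{remark}

\section{Finitely many levels: the trading rule}
\label{sec:finite}

Now let $\beta$ have finite support, as in \cite{MaedaEntry}, so that
$K=\{z:\beta_z>0\}$. With $N$ trips left, the entry region is $\{u_N=v_N-g\}$ and
the holding region is $\{v_N>g+u_{N-1}\}$.

\begin{corollary}[the $1/N$ law]
\label{cor:finite}
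Let $\beta$ have finite support and $K\ne\emptyset$. The system
\[
k(z)\,\zeta_z^2=2\sum_{z'\in K}G(z,z')\,k(z')\,\zeta_{z'},\qquad z\in K,
\]
has a unique positive solution, and
\[
N\bigl(u_\infty(x)-u_N(x)\bigr)\longrightarrow2\sum_{z\in K}G(x,z)\,k(z)\,\zeta_z .
\]
For all large $N$ the entry region is $K$. The holding region is then a disjoint
union of intervals $(z-\eps^-_{N,z},\,z+\eps^+_{N,z})$, $z\in K$, and
$N\eps^\pm_{N,z}\to\zeta_z$.
\end{corollary}

\begin{proof}
The first two claims are Theorem~\ref{thm:sharp} with $d=0$,
$M=2\sum_z\delta_z$ and $\zeta_z=\sqrt{f(z)/k(z)}$.

\emph{Step 1: $\hat u_N$ is affine on the image of every gap.} We iterate the
convexity argument of \cite{MaedaEntry,MaedaExit}. Assume the claim for $N-1$,
and let $W:=v_N-g\ge u_{N-1}$. Within a gap, $\Aop W=m^-\ge0$ where $W>u_{N-1}$,
and elsewhere the affine function $\hat u_{N-1}$ touches $\hat W$ from below. So
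$\hat W$ is convex there, and $\hat u_N-\hat W$ is concave and non-negative. This
difference is either positive on the whole gap or zero on the whole gap. In both
cases $\hat u_N$ is affine, and in the second so is $\hat W$.

\emph{Step 2: every support is an entry point.} By Step~1 and
$0\le D_N\le u_\infty$, we can write $D_N=\sum_{z\in K}\pi_{N,z}G(\cdot,z)$. The
functions $G(\cdot,z)$ are linearly independent, so
\begin{equation}
N\pi_{N,z}\to2k(z)\zeta_z .
\label{eq:pi}
\end{equation}
For large $N$, therefore, $0<\pi_{N,z}<\beta_z$. Then
$\Aop u_N(\{z\})=\pi_{N,z}-\beta_z<0$. So $\hat u_N$ has a corner at $F(z)$, which
forces $u_N(z)=W(z)$.

\emph{Step 3: the holding region.} Put $h:=v_N-g-u_{N-1}$. Then
$0\le h\le D_{N-1}$ and
\[
\Aop h\le m^--\sum_{z\in K}\pi_{N-1,z}\,\delta_z,
\qquad\text{with equality on }\{h>0\}.
\]
At each $F(z)$, $z\in K$, the non-negative function $\hat h$ has a strictly
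concave corner, so $h(z)>0$. Every component of $\{h>0\}$ meets $K$. Otherwise
$\hat h$ would be positive, convex and bounded on its image, with limit $0$ at
each finite end, which is impossible. On either side of $z$ we have
$\hat h''\gtrsim dy$ as long as $h>0$, while $\hat h=O(1/N)$. So the component
containing $z$ shrinks to $z$. Write it as $(z-\eps^-,z+\eps^+)$; for large $N$
its closure contains no other skew level.

At its ends $h$ has a minimum and no convex corner, so $h=h'=0$ there. Solving
$\Aop h=k\,dx$ from each end towards $z$ gives
\[
h(z)\sim k(z)(\eps^-)^2\sim k(z)(\eps^+)^2,\qquad
h'(z^-)\sim2k(z)\eps^-,\qquad h'(z^+)\sim-2k(z)\eps^+ .
\]
Hence $\eps^-\sim\eps^+$, and \eqref{eq:atom} gives
$\pi_{N-1,z}\sim2k(z)\eps^\pm$. By \eqref{eq:pi}, $N\eps^\pm\to\zeta_z$.

Finally, every gap meets $\{h>0\}$, where $\Aop W=k\,dx$. So $\hat W$ is not affine
on its image, and Step~1 shows that the gap contains no entry point.
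\end{proof}

With one round trip a weak support may be passed over in favour of a stronger
one \cite[Cor.~5.1]{MaedaEntry}. Corollary~\ref{cor:finite} shows that a large
enough budget removes this effect. The stop-loss and the profit target also
become symmetric about the support, however strong the skew.

\begin{remark}[one support]
If $K=\{L\}$, with any finite number of resistances, then $\zeta_L=2G(L,L)$ and
\[
u_\infty(x)=\beta_LG(x,L),\qquad
D_N(x)\sim\frac{4k(L)\,G(L,L)\,G(x,L)}{N}.
\]
Suppose $L$ is the only level, and let $\alpha_1<0<\alpha_2$ be the roots of
$\frac12\sigma^2\alpha(\alpha-1)+\mu\alpha=r$. By \eqref{eq:atom},
\[
G(L,L)=\frac{2L}{(1-\beta_L)\alpha_2-(1+\beta_L)\alpha_1}.
\]
For $r=0.05$, $\mu=0.01$, $\sigma^2=0.04$, $L=1$ and $\beta_L=0.9$, these formulas
give $u_\infty(1)\approx0.654$ and $\lim ND_N(1)\approx2.11$. The value
$u_1(1)\approx0.183$ reported in \cite[App.~A]{MaedaEntry} is about $28\%$ of what
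the support offers.
\end{remark}

\section{Conclusion}
\label{sec:conc}

A large budget of round trips acts like a small fee that rises as the budget is
spent. The loss from that fee is determined, up to constants, by how finely the
favourable and unfavourable parts of the drift are interleaved. This gives a
shortfall of order $N^{-2}$ for a smooth excess drift with simple zeros, $N^{-1}$
for finitely many skew levels, and $N^{-(1-d)/(1+d)}$ for regular
$d$-dimensional sets of supports separated from the resistances. Under
Hypothesis~\ref{hyp} the constant is given by \eqref{eq:LE}, in which the
strengths of the supports enter only through the Green kernel.

\paragraph{Open directions.}
\begin{enumerate}
\item[(i)] Lattice sets. The middle-thirds Cantor set is not Minkowski
  measurable. Corollary~\ref{cor:rates}(c) gives the order of $D_N$, but we have
  not decided whether $N^pD_N$ oscillates.
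\item[(ii)] Small budgets. With finitely many levels, does the entry region grow
  monotonically with $N$, from the hull set of \cite{MaedaEntry} to all of $K$?
\end{enumerate}

\section*{Declaration on the use of generative AI}
This paper was written by Claude, an AI model made by Anthropic. No computer
experiments were run.

\begin{thebibliography}{99}\small

\bibitem{ACU} A.~Anagnostakis, D.~Criens and M.~Urusov. On the structure of
increasing profits in a 1D general diffusion market with interest rates.
arXiv:2512.07555, 2025.

\bibitem{AP} D.~G. Aronson and L.~A. Peletier. Large time behaviour of solutions
of the porous medium equation in bounded domains. \emph{J. Differential
Equations} 39, 1981.

\bibitem{BE} E.~Bayraktar and M.~Egami. On the one-dimensional optimal switching
problem. \emph{Math. Oper. Res.} 35, 2010.

\bibitem{Bismut} J.-M. Bismut. Sur un probl\`eme de Dynkin. \emph{Z. Wahrsch.
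Verw. Gebiete} 39, 1977.

\bibitem{Chernoff} H.~Chernoff. A measure of asymptotic efficiency for tests of a
hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} 23, 1952.

\bibitem{Dayanik} S.~Dayanik. Optimal stopping of linear diffusions with random
discounting. \emph{Math. Oper. Res.} 33, 2008.

\bibitem{DK} S.~Dayanik and I.~Karatzas. On the optimal stopping problem for
one-dimensional diffusions. \emph{Stochastic Process. Appl.} 107, 2003.

\bibitem{Dixit} A.~Dixit. Analytical approximations in models of hysteresis.
\emph{Rev. Econom. Stud.} 58, 1991.

\bibitem{DHP} B.~Djehiche, S.~Hamad\`ene and A.~Popier. A finite horizon optimal
multiple switching problem. arXiv:0707.2663, 2007.

\bibitem{Falconer} K.~J. Falconer. On the Minkowski measurability of fractals.
\emph{Proc. Amer. Math. Soc.} 123, 1995.

\bibitem{HJ} S.~Hamad\`ene and M.~Jeanblanc. On the starting and stopping
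problem: application in reversible investments. \emph{Math. Oper. Res.} 32, 2007.

\bibitem{KN} M.~Kesseb\"ohmer and A.~Niemann. Spectral dimensions of
Kre\u\i n--Feller operators and $L^q$-spectra. arXiv:2106.08862, 2021.

\bibitem{LP} M.~L. Lapidus and C.~Pomerance. The Riemann zeta-function and the
one-dimensional Weyl--Berry conjecture for fractal drums. \emph{Proc. London
Math. Soc.} 66, 1993.

\bibitem{LeGall} J.-F. Le~Gall. One-dimensional stochastic differential equations
involving the local times of the unknown process. In \emph{Stochastic Analysis
and Applications}, Lecture Notes in Math. 1095, Springer, 1984.

\bibitem{LS} H.~Lewy and G.~Stampacchia. On the smoothness of superharmonics
which solve a minimum problem. \emph{J. Analyse Math.} 23, 1970.

\bibitem{MaedaEntry} J.~Maeda. Buying at support: the entry problem under
multi-skew Brownian motion. arXiv:2610.04990, 2026.

\bibitem{MaedaExit} J.~Maeda. Optimal entry and exit with support and resistance
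levels under multi-skew Brownian motion. arXiv:2609.35063, 2026.

\bibitem{Rossello} D.~Rossello. Arbitrage in skew Brownian motion models.
\emph{Insurance Math. Econom.} 50, 2012.

\bibitem{Thompson} A.~C. Thompson. On certain contraction mappings in a partially
ordered vector space. \emph{Proc. Amer. Math. Soc.} 14, 1963.

\bibitem{ZJA} M.~Zervos, T.~C. Johnson and F.~Alazemi. Buy-low and sell-high
investment strategies. \emph{Math. Finance} 23, 2013.

\end{thebibliography}

\end{document}
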